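# Description Length of Non-Binary Full Pseudo-Independent Models: An Asymptotic Formula and an Accuracy Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Scoring metrics for *pseudo-independent* (PI) models measure complexity by counting parameters. A full PI model over $n$ variables of cardinalities $D_i$ has $\omega_f$ parameters, of which $\omega=\prod_i(D_i-1)$ are joint parameters. We study the number $L(\varepsilon)$ of nats needed to specify an arbitrary such model within total variation distance $\varepsilon$. We assume $3\le D_i\le D$, with $D$ fixed and $n\to\infty$. Let $\varepsilon_*=(4\pi\sum_i\log\frac{D_i}{D_i-1})^{-1/2}$. We prove that $L(\varepsilon)$ lies between $\omega[\log(\varepsilon_*/\varepsilon)-o(1)]$ and $\omega_f[\log(1+\varepsilon_*/\varepsilon)+o(1)]$. We also prove that $L(\varepsilon)\le\omega^{1-c}$ once $\varepsilon\ge C\varepsilon_*$, where $c,C>0$ depend only on $D$. Hence the parameter count stops measuring complexity at an accuracy of order exactly $n^{-1/2}$.

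## 1 Introduction

Algorithms that learn belief networks weigh the fit of a model against its complexity, often through its description length [9]. PI models are a difficult case, since their variables are collectively dependent while proper subsets appear independent. To let a learner trade accuracy against complexity in such domains, Xiang, Lee and Cercone [19] counted the parameters of a full PI model.

Their count is the dimension of the model class, so it cannot be lowered. However, it concerns exact specification, and a learner only needs an approximation. In this work, we ask how far the count can be improved when an error $\varepsilon$ in total variation is allowed. For a growing number $n$ of non-binary variables of bounded cardinality, we obtain two results.

The first (Theorem 6) gives the cost of a parameter at fine accuracy, including the constant term. Its leading form is $\log(\varepsilon_*/\varepsilon)$, for an explicit $\varepsilon_*$ of order $n^{-1/2}$. In particular, for fixed $a<1$, every encoding with error $a\varepsilon_*$ has worst-case length at least proportional to the parameter count.

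The second (Theorem 10) shows that this lower bound is lost within a constant factor of $\varepsilon_*$. At error $C\varepsilon_*$, which still tends to zero, the whole model can be encoded in $\omega^{1-c}$ nats. The number of samples needed for learning falls in the same range, from $\Theta(n\omega)$ to $\omega^{1-c}$ (Corollary 11).

The results concern information, and we make no claim about running time. We do not locate the transition within the interval from $\varepsilon_*$ to $C\varepsilon_*$.

## 2 Background

Let $V=\{X_1,\dots,X_n\}$, where $X_i$ has $D_i$ values and $3\le D_i\le D$. The configurations form a hypercube $S$ with $N=\prod_iD_i$ cells. A *line* consists of $D_i$ cells that differ only in $X_i$. Put

$$\omega=\prod_i(D_i-1),\qquad \omega_f=\omega+\sum_i(D_i-1),$$

$$\sigma=\frac1{\sqrt{2\log(N/\omega)}},\qquad \varepsilon_*=\frac{\sigma}{\sqrt{2\pi}}.$$

Both $\sigma$ and $\varepsilon_*$ have order $n^{-1/2}$. Logarithms are natural. The letters $c,C$ denote positive constants that depend only on $D$ and may change from line to line. Throughout, $n$ is large, and $o(1)$ refers to $n\to\infty$ with $D$ fixed.

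A distribution $P$ over $V$ is a *full PI model* if every proper subset of $V$ is marginally independent and $V$ is collectively dependent [19]. Given the first condition, the second excludes only the product of the marginals.

**Definition 1 (Description length)** *A ball of radius $\varepsilon$ is the set of distributions within total variation distance $\varepsilon$ of some distribution. The description length $L(\varepsilon)$ is the logarithm of the least number of such balls that cover all full PI models over $V$.*

Let $\mu=\mu_1\times\dots\times\mu_n$ be strictly positive. Let $\mathcal M_\mu$ consist of $\mu$ and the full PI models with marginals $\mu_i$. A distribution $P$ lies in $\mathcal M_\mu$ exactly when $P-\mu$ sums to zero along every line. In that case,

$$P(x)\le\prod_{j\ne i}\mu_j(x_j)\quad\text{for every } i. \tag{1}$$

Let $U_i$ be the space of mean-zero functions in $L^2(\mu_i)$, and let $U=\bigotimes_iU_i$. Then $\dim U=\omega$, and $P\in\mathcal M_\mu$ exactly when $P/\mu-1\in U$. The orthogonal projection $\Pi$ of $L^2(\mu)$ onto $U$ has kernel

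$$K(x,y)=\prod_iK_i(x_i,y_i),\qquad K_i(a,b)=\frac{1[a=b]}{\mu_i(a)}-1 .$$

A standard Gaussian vector in $U$ has covariance $K$ between cells. The $\mu_i$-mean of $K_i(a,a)$ is $D_i-1$.

The next lemma lets us use signed tables as centers and treat the marginals as known.

**Lemma 2** *(a) For every real table $T$ with total $1$, some distribution $T'$ satisfies $\sum|P-T'|\le\sum|P-T|$ for all distributions $P$.*

*(b) Suppose that $e^\ell$ balls of radius $\varepsilon$ suffice to cover each $\mathcal M_\mu$. Then $L(\varepsilon+\eta)\le\ell+(\omega_f-\omega)\log(Cn/\eta)$ for $0<\eta<1$.*

Proof: (a) Deleting the negative entries lowers $\sum|P-T|$ by their total mass. Renormalizing raises it by at most that mass.

(b) There are $(Cn/\eta)^{D_i-1}$ strictly positive marginals that approximate every marginal of $X_i$ within $\eta/n$. Pass each variable through its own independent channel, which produces the approximating marginal and changes the value with probability at most $\eta/n$. This preserves the independence of proper subsets and moves the model by at most $\eta$. □

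We use Fano's inequality in the following form. Suppose that a guess based on data succeeds with probability at least $p$, while every fixed guess succeeds with prior probability at most $p_0$. Then the mutual information $I$ between the unknown and the data satisfies

$$p\log(1/p_0)\le I+\log2. \tag{2}$$

## 3 Why Go Beyond Counting Parameters?

The following result is our starting point.

**Theorem 3** [19] *The maximum number of parameters needed to specify a full PI model is $\omega_f$.*

Lee and Xiang [10] extended the count to atomic partial PI models. Boege, Petrović and Sturmfels [2] found the dimension of every marginal independence model given by a simplicial complex.

A dimension describes $L(\varepsilon)$ when $n$ is fixed and $\varepsilon\to0$. The usual volume argument then charges $\log(1/\varepsilon)+O(1)$ per parameter. This ignores the fact that all $N$ cells must be nonnegative, and $N$ is exponentially larger than $\omega$. These inequalities are the source of our results.

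For equal cardinalities and uniform marginals, $\mathcal M_\mu$ is a scaled copy of the polytope of polystochastic matrices. Its $0/1$ points are Latin hypercubes. For $D\ge5$, the logarithm of their number is $O((D-2)^n)$ [12]. That bound does not cover the other points of the polytope. For the logarithm of the number of all vertices, Potapov and Taranenko [13] give the upper bound $O(n\omega)$. We know of no published estimate of $L(\varepsilon)$ that improves on the volume argument.

## 4 Description Length Below the Threshold

In this section, $U$, $\Pi$, the $L^2$ norm $\|\cdot\|$ and the $L^1$ norm $\|\cdot\|_1$ refer to the uniform distribution on $S$. For arbitrary marginals $\mu$, the set

$$A_\mu=\{N(P-\mu):P\in\mathcal M_\mu\}$$

lies in this one space $U$. On it, the $L^1$ distance is twice the total variation distance.

Let $G$ be a standard Gaussian vector in $U$ divided by $\sqrt\omega$. Each $G(x)$ is standard normal, and $E\|G\|=1-o(1)$. For a compact convex $A\subset U$, let $\mathrm{rad}(A)$ be the radius of the Euclidean ball of equal volume. We use four classical facts.

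- (Urysohn [1]) $\mathrm{rad}(A)\le E\sup_{g\in A}\langle G,g\rangle/E\|G\|$.
- (Šidák [16]) $\Pr(\max_x|G(x)|\le u)\ge\prod_x\Pr(|G(x)|\le u)$.
- (Borell [1]) An affine function $\xi$ of a uniform point of a convex body satisfies $\Pr(|\xi|>tE|\xi|)\le2e^{-ct}$.
- (Rogers and Zong [14]) For large $\omega$, a convex body $A\subset U$ is covered by at most $\omega^2\,\mathrm{vol}(A-B)/\mathrm{vol}(B)$ translates of a convex body $B\subset U$.

The next lemma says that applying a function to every cell of $G$ and projecting back to $U$ retains little except the linear part of the function.

**Lemma 4 (Linearization)** *Let $\varphi$ have coefficients $a_j$ in the orthonormal Hermite basis, with $a_1=1$. Let $R=G-\Pi\varphi(G)$. For every cell $x$ and integer $p\ge2$,*

$$E\,R(x)^2\le\Big(1-\frac1{2D}\Big)^n\sum_{2\le j<p}a_j^2+\frac\omega N(1+2^{-p})^n\sum_{j\ge p}a_j^2 .$$

Proof: The correlation of $G(x)$ and $G(y)$ is $\rho(x,y)=K(x,y)/\omega$. By symmetry, $E\,R(x)^2=E\|R\|^2$. Since $\Pi$ removes constants and fixes $G$, this equals

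$$\omega\sum_{j\ge2}a_j^2\,E_{x,y}\,\rho(x,y)^{j+1}\le\frac\omega N\sum_{j\ge2}a_j^2\prod_i\big(1+(D_i-1)^{-j}\big).$$

For $j<p$, use $\frac{D_i-1}{D_i}(1+(D_i-1)^{-2})\le1-\frac1{2D}$. For $j\ge p$, use $D_i-1\ge2$. □

We now compare the size of the model class with that of a ball. Part (b) is Gluskin's argument [7]. Part (a) shows that it is asymptotically exact here.

**Lemma 5 (Sizes)** *The following hold uniformly in $\mu$, in $h\in\mathbb R^S$ and in $\varepsilon>0$.*

*(a) $E\sup_{g\in A_\mu}\langle G,g\rangle\le(1+o(1))\sigma$.*

*(b) The set $A_0=\{g\in U:\max|g|\le1,\ \|g\|\le\sigma\}$ has $\mathrm{rad}(A_0)\ge(1-o(1))\sigma$.*

*(c) The set $B_h=\{g\in U:\|g-h\|_1\le2\varepsilon\}$ has $\mathrm{rad}(B_h)\le(1+o(1))\sqrt{2\pi}\,\varepsilon$.*

Proof: In (a) and (b) we fix a small $\eta>0$, and let it tend to zero at the end.

(a) Put $u=(1-\eta)/\sigma$. Let $\varphi$ be the negative multiple of the indicator of $[-u-1,-u]$ for which $a_1=1$. Under the standard normal law, $E|\varphi|\le1/u$ and

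$$\frac\omega N\,E\varphi^2\le C\frac\omega N\,e^{(u+1)^2/2}\le e^{-\eta n/D+O(\sqrt n)}.$$

Fix $p$ with $2^{-p}\le\eta/(2D)$. For $j<p$, the $j$th Hermite polynomial is polynomially bounded in $n$ on the support of $\varphi$, and hence so is $a_j$. By Lemma 4, $E|R(x)|$ is exponentially small.

Let $g=N(P-\mu)\in A_\mu$. Since $g\in U$, we have $\langle G,g\rangle=\langle\varphi(G)+R,g\rangle$. From $\varphi\le0$, $P\ge0$ and (1),

$$\langle G,g\rangle\le\sum_x|\varphi(G(x))|\,\mu(x)+\sum_x|R(x)|\prod_{i>1}\mu_i(x_i).$$

The right side does not depend on $P$. Its expectation is at most $1/u+D\max_xE|R(x)|$.

(b) Put $s=(1-\eta)\sigma$. By Šidák's inequality,

$$\Pr(\max|sG|\le1)\ge\big(1-2(\omega/N)^{1/(1-\eta)^2}\big)^N=e^{-o(\omega)}.$$

Also, $|\|G\|-1|\le\eta$ except with probability $2e^{-c\eta^2\omega}$. So with probability $e^{-o(\omega)}$, the vector $sG$ lies at a point of $A_0$ where its density is at most

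$$\big(\omega/(2\pi s^2)\big)^{\omega/2}e^{-(1-\eta)^2\omega/2}.$$

The unit ball has volume at most $(2\pi e/\omega)^{\omega/2}$. Hence $\mathrm{rad}(A_0)\ge se^{-\eta-o(1)}$.

(c) Assume that $B_h$ has positive volume. Let $b(x)$ be the mean of $|g(x)-h(x)|$ over $g\in B_h$, so that $\|b\|_1\le2\varepsilon$. By Borell's inequality and a union bound, the convex subset where $|g-h|\le Cnb$ in every cell has at least half of the volume.

Take $\varphi=\sqrt{\pi/2}\,\mathrm{sign}$. Lemma 4 with a large fixed $p$ gives $E|R(x)|\le e^{-cn}$. On the subset just defined,

$$\langle G,g\rangle\le\langle\varphi(G)+R,h\rangle+\sqrt{2\pi}\,\varepsilon+Cn\langle|R|,b\rangle .$$

The first term has mean zero, and the last has mean $o(\varepsilon)$. Urysohn's inequality completes the proof. □

**Theorem 6 (Cost per parameter)** *Let $3\le D_i\le D$ with $D$ fixed. As $n\to\infty$, uniformly for $0<\varepsilon\le1$,*

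$$\omega\Big[\log\frac{\varepsilon_*}{\varepsilon}-o(1)\Big]\le L(\varepsilon)\le\omega_f\Big[\log\Big(1+\frac{\varepsilon_*}{\varepsilon}\Big)+o(1)\Big].$$

Note that $\omega_f/\omega$ tends to $1$ exponentially fast. The two brackets differ by $o(1)$ whenever $\varepsilon=o(\varepsilon_*)$.

Proof: Each nonzero $g\in A_0$ gives a full PI model $(1+g)/N$. A ball of radius $\varepsilon$ meets these models inside some $B_h$. The lower bound follows by comparing the volumes in Lemma 5 (b) and (c).

For the upper bound, fix $\eta>0$ and put $r=(1-\eta)\sqrt{2\pi}\,\varepsilon$. Let

$$B=\{g\in U:\|g\|\le r,\ \|g\|_1\le2(1-1/n)\varepsilon\}.$$

A uniform point of the Euclidean ball of radius $r$ has expected $L^1$ norm at most $r\sqrt{2/\pi}/E\|G\|$. By Markov's inequality, $B$ fills at least a fraction $\eta/2$ of that ball.

Urysohn's inequality and Lemma 5 (a) give $\mathrm{rad}(A_\mu-B)\le(1+o(1))\sigma+r$. By the bound of Rogers and Zong, $\exp(\omega[\log(1+\sigma/r)+o(1)])$ translates of $B$ cover $A_\mu$.

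Now apply Lemma 2 with additional error $\varepsilon/n$. The marginals cost at most $(\omega_f-\omega)\log(1+\varepsilon_*/\varepsilon)+O(n\log n)$. Finally, let $\eta\to0$. □

As an example, take 100 ternary variables, for which $\varepsilon_*\approx0.044$. At $\varepsilon=0.001$, both leading terms come to about $5.5$ bits per parameter, whereas $\log_2(1/\varepsilon)\approx10$.

## 5 Description Length Above the Threshold

At $\varepsilon=C\varepsilon_*$, the upper bound of Theorem 6 is still proportional to $\omega$. Volume cannot exclude a large set of well-separated models. To exclude it, we show that a random model can be estimated from an observation that carries very little information.

Let $Z$ be a bounded random vector in a Euclidean space. Its *Gaussian channel* is $Y_t=tZ+B_t$, where $B$ is an independent standard Brownian motion. Write $\Sigma_t=\mathrm{Cov}(Z\mid Y_t)$, and let $e(t)=E\,\mathrm{tr}\,\Sigma_t$ be the least mean squared error. Matrix norms are Hilbert–Schmidt norms unless stated otherwise. We use the following standard facts [4, 5, 8].

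- (G1) $Y_t$ is sufficient for the path up to time $t$. The function $e$ is nonincreasing, and $e(t)$ is at most the dimension divided by $t$. The derivative of $x\mapsto E[Z\mid Y_t=tx]$ is $t\Sigma_t$.
- (G2) $I(Z;Y_t)=\frac12\int_0^te(s)\,ds$. The same holds conditionally on side information, provided that $B$ is independent of $Z$ and that information jointly.
- (G3) $E[Z\mid Y_t]$ is a continuous martingale that tends to $Z$, with quadratic variation matrix $\int\Sigma_t^2\,dt$. Hence $\int_0^\infty E\|\Sigma_t\|^2dt\le E\|Z\|^2$.

For a positive semidefinite matrix $\Sigma$, let $T_k(\Sigma)$ be the sum of the squares of all but its $k$ largest eigenvalues. Call a marginal *balanced* if $e^{-\delta}\le D_i\mu_i(a)\le e^\delta$ for all $a$. The constant $\delta$ is fixed in the next lemma. From here on, $U$ and $\Pi$ again refer to $L^2(\mu)$.

The first lemma shows that the estimate of a bounded table can move only a short distance in many directions at once. Its clipping construction follows the boosting argument of Trevisan, Tulsiani and Vadhan [17].

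**Lemma 7 (Motion of high rank)** *There are $\alpha>0$ and $0<\delta\le\min(\alpha/8,1/10)$, depending only on $D$, with the following property. Take $m$ variables with balanced marginals, where $m$ is large. Let $d=\dim U$ and $k=\lfloor de^{-\alpha m}\rfloor$. Then every random $Z\in U$ with $\max|Z|\le2D$ satisfies*

$$\int_0^\infty E\,T_k(\Sigma_t)\,dt\le C/m .$$

Proof: Put $\lambda=\alpha m$. We construct a convex $C^2$ function $\Psi$ such that, whenever $\max|g|\le1$:

- $-2\le\Psi(g)\le3$;
- the Hessian of $\Psi$ at $g$, restricted to $U$, has at most $k$ eigenvalues below $\lambda/2$.

This suffices. Such a Hessian $H$ satisfies $\mathrm{tr}(H\Sigma^2)\ge(\lambda/2)T_k(\Sigma)$. The lemma then follows from (G3) and Itô's formula for $\Psi(E[Z\mid Y_t]/(2D))$.

*Step 1: A small space of test functions.* Let $M_u$ denote multiplication by $u$. Then $\|\Pi M_u\Pi\|^2=\langle u,Qu\rangle$, where $Q=\bigotimes_iQ_i$ is the positive semidefinite operator with kernel $K(x,y)^2$.

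For uniform $\mu_i$, the operator $Q_i/(D_i-1)$ has the eigenvalue $1$ once, and its other eigenvalues equal $(D_i-2)/(D_i-1)$. Fix $p$ so that its $p$th power has trace at most $1.1$ for all $D_i\le D$. Fix $\alpha$ with $0.9\,e^{(10p+27)\alpha}\le1$. By continuity, choose $\delta$ so that for balanced marginals this trace is at most $1.2$, and $Q_i/(D_i-1)$ has largest eigenvalue at most $e^\alpha$.

Let $F$ be spanned by the eigenvectors of $Q$ with eigenvalue above $de^{-10\lambda}$, and let $\Pi_F$ project onto it. Then $\dim F\le1.2^me^{10p\lambda}$. Since $D_i\le\frac34(D_i-1)^2$, we also have $1/\min\mu\le e^\lambda(3/4)^md^2$. Therefore

$$\sqrt{\dim F/\min\mu}\le de^{-13\lambda}, \tag{3}$$

$$\|\Pi M_u\Pi\|^2\le de^{\lambda}\|\Pi_Fu\|^2+de^{-10\lambda}\|u\|^2. \tag{4}$$

*Step 2: The potential.* Let $\mathrm{clip}$ truncate each cell to $[-2,2]$. Let $\mathcal L_0$ contain only the constant function $2$, and put

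$$\mathcal L_{j+1}=\mathrm{conv}\{\mathrm{clip}(\ell+u):\ell\in\mathcal L_j,\ u\in F,\ \|u\|\le1\}.$$

Define

$$\Phi(h,\ell)=E_\mu\big[e^{\lambda(h-\ell)}/\lambda+\ell\big],\qquad\Psi_j(h)=\min_{\ell\in\mathcal L_j}\Phi(h,\ell).$$

The function $\Phi$ is jointly convex, so $\Psi_j$ is convex. By strong convexity in $\ell$, the minimizer $\ell_j(h)$ is unique and locally Lipschitz. The gradient of $\Psi_j$ in $L^2(\mu)$ is $w_j=e^{\lambda(h-\ell_j)}$.

Suppose that $\max|h|\le2$. Then $-2\le\Psi_j(h)\le3$ and $0<w_j\le W:=e^{4\lambda}$. In each cell, the integrand of $\Phi$ is minimized at $\ell(x)=h(x)\in[-2,2]$. Extend it linearly in $\ell(x)$ outside $[-2,2]$. The extension has a $\lambda W$-Lipschitz derivative, and clipping does not increase it. The admissible step $u=\Pi_F(w_j-1)/(\lambda W)$ therefore gives

$$\Psi_{j+1}(h)\le\Psi_j(h)-\frac{\|\Pi_F(w_j-1)\|^2}{2\lambda W}.$$

Let $j$ be uniform on $\{0,\dots,\lceil e^{7\lambda}\rceil-1\}$. Telescoping shows that

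$$E_j\|\Pi_F(w_j-1)\|^2\le10\lambda e^{-3\lambda}. \tag{5}$$

Let $\xi$ have independent cells with density $\cos^2(\pi z/2)$ on $[-1,1]$. Set $\Psi(g)=E_{j,\xi}\Psi_j(g+\xi)$. This function is convex and $C^2$, and it has the required range.

*Step 3: The Hessian.* Almost everywhere, the Hessian of $\Psi_j$ is $\lambda(M_{w_j}-R_j)$, where $R_j=M_{w_j}\ell_j'(h)$. We have $\Psi_j\le\Phi(\cdot,\ell_j(h))$ with equality at $h$, so $R_j$ is positive semidefinite. Its diagonal entries are thus nonnegative, and $\mathrm{tr}\,R_j\le W\,\mathrm{div}\,\ell_j$ when $\max|h|\le2$.

Put $s_x=\pi\tan(\pi\xi(x)/2)$. These variables are independent and symmetric, with variance $\pi^2$. Integration by parts gives

$$E_\xi\,\mathrm{div}\,\ell_j(g+\xi)\le E\sup_{\ell\in\mathcal L_j}\sum_xs_x\ell(x).$$

Taking a convex hull does not change the right side. By the contraction lemma [15, Lemma 26.9], applied given the values $|s_x|$, clipping does not increase it. Adding the unit ball of $F$ increases it by at most $\pi\sqrt{\dim F/\min\mu}$. By (3), the average $\bar R=E_{j,\xi}R_j$ has trace at most $2\pi de^{-2\lambda}$.

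Let $\bar w=E_{j,\xi}w_j$. By (4) and (5),

$$\|\Pi M_{\bar w-1}\Pi\|^2\le(10\lambda+1)de^{-2\lambda}.$$

On $U$, the Hessian of $\Psi$ is $\lambda(I+\Pi M_{\bar w-1}\Pi-\Pi\bar R\Pi)$. Each of the last two matrices has $O(\lambda de^{-2\lambda})$ eigenvalues of modulus above $1/4$. For large $m$, at most $k$ eigenvalues of the Hessian are therefore below $\lambda/2$. □

It remains to control motion of low rank. We show that if such motion is substantial, then parallel hyperplanes of the hypercube are estimated better together than separately. Comparing these two kinds of estimate is the idea behind proofs of entropy inequalities by Verdú and Guo [18] and Lehec [11]. Eldan and Mikulincer [6] use a related method to prove stability.

Let $\nu$ be a balanced marginal on $q$ values, $3\le q\le D$. Let $U_\nu$ be its space of mean-zero functions, and let $\mathcal H$ be any Euclidean space. For a random $Z\in U_\nu\otimes\mathcal H$, let $e^+$ be the error function of its Gaussian channel. The error from estimating each value $Z(y)\in\mathcal H$ separately is

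$$e^-(t)=\sum_y\nu(y)\,E\big\|Z(y)-E[Z(y)\mid Y_t(y)]\big\|^2\ \ge\ e^+(t).$$

For any error function $e$, define

$$J(t)=\frac1t\int_0^te(s)\,ds,\qquad\Lambda(t)=\int_t^\infty J(s)\frac{ds}s=\int_0^\infty e(s)\min\Big(\frac1s,\frac1t\Big)ds .$$

The function $J$ is nonincreasing, and $J\ge e$.

**Lemma 8 (Adding one variable)** *Suppose that $\|Z(y)\|\le2D$ for every $y$, and that the Gaussian channel of each $Z(y)$ satisfies $\int_0^\infty E\,T_k(\Sigma_s)\,ds\le\eta$. Then for all $t>0$,*

$$J^-(t)\le C\Big(\Lambda^-(t)-\Lambda^+(t)+\eta+\sqrt{k/t}\Big).$$

Proof: In this proof $K$ is the kernel of $U_\nu$. Put $\kappa_y=K(y,y)$ and $\Delta=e^--e^+$. Balance gives $1\le\kappa_y\le2D$ and $(q-1)/\min_y\kappa_y^2\le3/4$. Observing $Y_\tau(y)$ is equivalent to running the channel of $Z(y)$ until time $\tau/\kappa_y$.

*Step 1: The separate estimators are nearly affine in the noise.* Fix $\tau$ and write $X=Y_\tau/\tau=Z+G/\sqrt\tau$, with $G$ standard Gaussian. Let $f_y(X(y))=E[Z(y)\mid X(y)]$. Given $Z$, its Hermite expansion is

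$$f_y(X(y))=a(y)+A_yG(y)/\sqrt\tau+r_y .$$

Here $A_y=E[f_y'(X(y))\mid Z]$, and $r_y$ collects the degrees at least two.

The joint estimator $E[Z\mid X]$ has $\nu$-mean zero, and its mean squared distance from $(f_y)_y$ is $\Delta(\tau)$. Hence $E\|\sum_y\nu(y)f_y\|^2\le\Delta(\tau)$. Different degrees contribute orthogonally to the left side. Degree one contributes

$$\frac1{2\tau}\sum_{y,y'}\nu(y)\nu(y')\,E\|A_y-A_{y'}\|^2 .$$

For $y\ne y'$, the noises have correlation $-(\kappa_y\kappa_{y'})^{-1/2}$. So the correlation of $r_y$ and $r_{y'}$ has modulus at most $1/(\kappa_y\kappa_{y'})$. The higher degrees thus contribute at least $\frac14\sum_y\nu(y)^2E\|r_y\|^2$. It follows that, for all $y,y'$,

$$E\|A_y-A_{y'}\|^2/\tau+E\|r_y\|^2\le C\Delta(\tau). \tag{6}$$

*Step 2: The slope can be estimated from one hyperplane.* Fix a value $b$, and let $\hat A=E[f_b'(X(b))\mid Y_{2\tau}(b)]$. Conditioning on $Z$ as well does not change $\hat A$, because $X(b)-Y_{2\tau}(b)/(2\tau)$ is independent of both.

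The noises at times $\tau$ and $2\tau$ have correlation $2^{-1/2}$. Differentiating a term of degree $j\ge2$ and then conditioning multiplies its squared norm by $(\tau/\kappa_b)j2^{1-j}\le\tau$. Therefore

$$E\|\hat A-A_b\|^2\le\tau E\|r_b\|^2. \tag{7}$$

Let $\Theta$ project onto the eigenvectors of $\hat A$ with eigenvalue above $1$, and put $\tilde A=(I-\Theta)\hat A+\Theta$. Then $0\preceq\tilde A\preceq I$. With $H=f_b'(X(b))$, we have

$$E\|\tilde A\|^2\le E\langle\hat A,\tilde A\rangle=E\langle H,\tilde A\rangle.$$

Separating the $k$ largest eigenvalues of $H$ gives

$$\langle H,\tilde A\rangle\le\sqrt k\|H\|+\tfrac12T_k(H)+\tfrac12\|\tilde A\|^2.$$

By (G1), we obtain

$$E\|\tilde A\|^2/\tau\le\gamma_b(\tau/\kappa_b),\qquad\gamma_b(s):=s\,E\,T_k(\Sigma_s)+2\sqrt k\,E\|\Sigma_s\|, \tag{8}$$

where $\Sigma_s$ belongs to the channel of $Z(b)$. Put $\gamma(\tau)=\sum_b\gamma_b(\tau/\kappa_b)$. The hypothesis, (G3) and the Cauchy–Schwarz inequality give

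$$\int_0^\infty\gamma(\tau)\min(1/\tau,1/t)\,d\tau\le C\big(\eta+\sqrt{k/t}\big). \tag{9}$$

*Step 3: Observing one hyperplane first.* Let $\Pi_b$ project $L^2(\nu)$ onto $\{u\in U_\nu:u(b)=0\}$. This is the orthogonal complement of $K(b,\cdot)$ in $U_\nu$. Let $e_b(s,t)$ be the least mean squared error for $\Pi_bZ$, given $\Pi_bY_s$ and the path of $Y(b)$ up to time $t$.

Put $\pi_b=(1-\nu(b))/(q-1)$. These weights sum to one, and $\sum_b\pi_b\Pi_b$ is $\frac{q-2}{q-1}$ times the projection onto $U_\nu$. Split $I(Z;Y_t)$ by the chain rule, taking $Y_t(b)$ first. Applying (G2) and averaging over $b$ gives

$$\int_0^te^+(s)\,ds=\frac1{q-1}\int_0^te^-(s)\,ds+\int_0^t\sum_b\pi_be_b(s,t)\,ds. \tag{10}$$

For $s\le t$, the separate estimators at time $s$ are available. Projecting them by $\Pi_b$ shows that

$$\sum_b\pi_be_b(s,t)\le\frac{q-2}{q-1}\,e^-(s). \tag{11}$$

We improve this for $s\le t/8$. Put $\beta=1+1/(8D^2)$ and $\tau=\beta s$. Combine $\Pi_bY_s$ with $Y_{8s}(b)-Y_{4s}(b)$ to get an unbiased Gaussian observation of $Z$. Its noise variance per coordinate is $\kappa_b/(4s)$ at $b$. At $y\ne b$ it is

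$$\frac{\kappa_y-1/\kappa_b}{s}+\frac1{4s\kappa_b}.$$

In all cases this is at most $\kappa_y/\tau$. Add independent noise to obtain $X'(y)$ with the same law as $X(y)$ given $Z$. Since $2\tau\le4s$, the matrix $\hat A$ is also available, and it is independent of $X'$ given $Z$.

Estimate $\Pi_bZ$ by applying $\Pi_b$ to

$$y\mapsto(I-\Theta)f_y(X'(y))+\Theta X'(y).$$

Given $Z$ and $\hat A$, the squared bias is at most $\|\Pi_b(Z-a)\|^2$. The variance is at most

$$\sum_y\nu(y)\Big[\frac{\kappa_y}\tau\big(\|(I-\Theta)A_y\|^2+\mathrm{rank}\,\Theta\big)+E\big(\|r_y\|^2\mid Z\big)\Big].$$

Now $\|(I-\Theta)\hat A\|^2+\mathrm{rank}\,\Theta=\|\tilde A\|^2$. By (6), (7) and (8), the expected variance is at most $C(\Delta+\gamma)(\tau)$. Jensen's inequality gives $E\|Z-a\|^2\le e^-(\tau)$. Hence, for $s\le t/8$,

$$\sum_b\pi_be_b(s,t)\le\frac{q-2}{q-1}\,e^-(\beta s)+C(\Delta+\gamma)(\beta s). \tag{12}$$

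*Step 4: Integration.* Insert (11) and (12) into (10). Since $q\ge3$, we get

$$J^-(t/8)-J^-(\beta t/8)\le\frac Ct\int_0^t(\Delta+\gamma)(s)\,ds .$$

Integrate against $dt/t$ over $(t_0,\infty)$. The left side becomes $\int_{t_0/8}^{\beta t_0/8}J^-(t)\,dt/t$, which is at least $J^-(t_0)\log\beta$. By (9), the right side is at most $C(\Lambda^-(t_0)-\Lambda^+(t_0)+\eta+\sqrt{k/t_0})$. □

We now add the variables one at a time, and shorten the observation by a constant factor at each step.

**Lemma 9 (Estimation)** *Let all $n$ marginals be balanced. Every random $g\in U$ with $\max|g|\le2D$ satisfies $e(t)\le C/n$ for $t\ge\omega e^{-cn}$.*

Proof: For a configuration $z$ of $X_{m+1},\dots,X_n$, write $\kappa(z)=\prod_{i>m}K_i(z_i,z_i)$. Observing $Y_t(\cdot,z)$ is equivalent to running the channel of $g(\cdot,z)$ until time $t/\kappa(z)$. Let $e_m(t)$ be the resulting error, averaged over $z$ under $\mu$. Define $J_m$ and $\Lambda_m$ accordingly. Then $e_n=e$ and

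$$e_{m+1}(t)\le e_m(t)\le\min(4D^2,\omega/t).$$

In particular, $\Lambda_m(\omega)\le C$.

Let $m_0=\lceil n/2\rceil$ and $t_m=\omega\theta^{m-m_0}$, where $e^{-\alpha/4}\le\theta<1$ is chosen below. For $m_0\le m<n$, fix a configuration $z$ of $X_{m+2},\dots,X_n$. Apply Lemma 8 to the variable $X_{m+1}$ at time $t_m/\kappa(z)$, with $k$ and $\eta=C/n$ supplied by Lemma 7.

Balance gives $K_i(a,a)\le e^{2\delta}(D_i-1)$. So the ratio of $k$ to this time is at most

$$e^{-\alpha n/2}\,\theta^{-n/2}\,e^{\delta n}\le e^{-\alpha n/4}.$$

Averaging over $z$ yields

$$J_m(t_m)\le C_1\big(\Lambda_m(t_m)-\Lambda_{m+1}(t_m)\big)+C/n,$$

where $C_1$ does not depend on $\theta$. Since $tJ_{m+1}(t)$ is nondecreasing,

$$\Lambda_{m+1}(t_{m+1})-\Lambda_{m+1}(t_m)\le\theta^{-1}\log(1/\theta)\,J_m(t_m).$$

Choose $\theta$ with $\theta^{-1}\log(1/\theta)\le1/(2C_1)$. Then

$$\tfrac12J_m(t_m)\le C_1\big(\Lambda_m(t_m)-\Lambda_{m+1}(t_{m+1})\big)+C/n .$$

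Summing gives $\sum_{m=m_0}^{n-1}J_m(t_m)\le C$. Some $m\ge3n/4$ therefore has $e(t_m)\le J_m(t_m)\le C/n$. For this $m$, we have $t_m\le\omega e^{-cn}$. □

**Theorem 10 (Collapse)** *For every $D\ge3$ there are $c,C>0$ such that, for all large $n$ and all cardinalities $3\le D_i\le D$,*

$$L(\varepsilon)\le\omega^{1-c}\qquad\text{whenever }\varepsilon\ge C\varepsilon_* .$$

The theorem places no condition on the marginals. Lemma 9 handles models with many balanced marginals. The others are compressible for a simpler reason.

Proof: Recall that $2^n\le\omega\le D^n$. By Lemma 2, it suffices to cover each $\mathcal M_\mu$ by $\exp(\omega e^{-cn})$ balls of radius $C/\sqrt n$. Write $g=P/\mu-1$.

*Case 1: At least $n/2$ marginals are balanced.* By (1), $\max|g|\le2D$. Let $z$ be a configuration of the unbalanced variables, and let $\kappa(z)$ be the product of their values $K_i(z_i,z_i)$. By Markov's inequality, $\kappa(z)$ exceeds $n$ times its mean with probability at most $1/n$. For every other $z$, apply Lemma 9 to $g(\cdot,z)$. This shows that $e(t)\le C_2/n$ at $t=n\omega e^{-cn}$, for every prior on $\mathcal M_\mu$.

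Put $\rho=\sqrt{2C_2/n}$. Take a maximal set $\mathcal G$ of functions $g$ at mutual $L^2(\mu)$ distances above $2\rho$, with the uniform prior. The element nearest to $E[g\mid Y_t]$ is correct with probability at least $1/2$. By (2) and (G2), $\log|\mathcal G|\le4D^2t+2\log2$. By maximality, the balls of total variation radius $\rho$ around these models cover $\mathcal M_\mu$.

*Case 2: More than $n/2$ marginals are unbalanced.* Draw $M$ samples $y^1,\dots,y^M$ from $P$. Then $\hat g(x)=M^{-1}\sum_jK(x,y^j)$ has mean $g(x)$. The variables $X_2,\dots,X_n$ are independent, and $|K_1(x_1,\cdot)|\le1/\mu_1(x_1)$. Hence

$$\mathrm{Var}\,\hat g(x)\le\frac1{M\mu_1(x_1)^2}\prod_{i>1}K_i(x_i,x_i),$$

and so

$$E\|\hat g-g\|_{L^1(\mu)}\le\frac D{\sqrt M}\prod_{i>1}\sum_a\sqrt{\mu_i(a)(1-\mu_i(a))}.$$

Each sum is strictly concave in $\mu_i$, with maximum $\sqrt{D_i-1}$ at the uniform marginal. For an unbalanced marginal it is smaller by a constant factor. The right side is therefore at most $D\sqrt{\omega/M}\,e^{-cn}$.

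For $M=\lceil\omega e^{-cn}\rceil$, this is below $1/\sqrt n$. Thus some sample gives a table $\mu(1+\hat g)$ within that distance of $P$. There are at most $D^{nM}$ samples, which proves the claim with a smaller $c$. □

The length remains exponential in $n$ at every fixed multiple of $\varepsilon_*$. To see this, take the set $A_0$ for $r$ of the variables. Restrict each other variable to two equiprobable values, and multiply $g$ by their parity. This embeds the $r$-variable models isometrically. With $r$ a small constant fraction of $n$, Lemma 5 gives $L(a\varepsilon_*)\ge2^{\Omega(n)}$ for each fixed $a$.

The two theorems also determine when a learner needs as many samples as there are parameters.

**Corollary 11 (Samples)** *Let $3\le D_i\le D$ with $D$ fixed and $n$ large. Consider learning an arbitrary full PI model from independent samples, within total variation distance $\varepsilon$ and with probability at least $2/3$.*

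*(a) For $\varepsilon=a\varepsilon_*$ with fixed $0<a<1$, the number of samples required is $\Theta(n\omega)$.*

*(b) For $\varepsilon\ge C\varepsilon_*$, it is at most $\omega^{1-c}$.*

Proof: Given a cover of radius $\varepsilon'$ and $M$ samples, Yatracos' minimum distance estimate has error at most $3\varepsilon'+C\sqrt{(L(\varepsilon')+1)/M}$ with probability $2/3$ [3]. Both upper bounds follow from Theorems 6 and 10.

For the lower bound, choose $g$ uniformly from $A_0$. The relative entropy of $(1+g)/N$ from the uniform distribution is at most $\|g\|^2\le\sigma^2$. So $M$ samples carry at most $M\sigma^2$ nats about $g$. By Lemma 5, every ball of radius $a\varepsilon_*$ has prior probability at most $(a+o(1))^\omega$. Then (2) gives $M=\Omega(\omega/\sigma^2)=\Omega(n\omega)$. □

## 6 Conclusion

We have studied full PI models over many non-binary variables of bounded cardinality. When the error is a fixed factor below $\varepsilon_*$, no encoding can improve on the count of [19] by more than a constant factor. For much smaller errors, Theorem 6 gives the cost of a parameter together with its constant term. Above $C\varepsilon_*$, the count overstates both description length and sample size by a factor exponential in $n$. A complexity score for these models should therefore depend on the accuracy sought.

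Three questions remain open. We do not know whether the collapse already occurs at $(1+\eta)\varepsilon_*$ for every $\eta>0$. We have not determined the best exponent in Theorem 10. Finally, our covers come from existence arguments, and a practical learner would need an efficient construction.
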